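\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{True skewness without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a density supported on an interval, Kovchegov showed that the Fr\'echet $p$-mean $\nu_p$ is increasing at $p$ whenever the weighted right tail at $\nu_p$ strictly stochastically dominates the weighted left tail. His proof differentiates the equation that defines $\nu_p$. We give a proof of a few lines that takes no derivative: we substitute $\nu_p$ into the equation for $\nu_q$ and read off a sign. The conclusion is also stronger. Strict dominance at a single exponent $p\ge1$ forces $\nu_q-\nu_p$ to have the sign of $q-p$ for every $q\ge1$ for which the absolute moment of order $q-1$ is finite.
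\end{abstract}

\section{Introduction}\label{sec:intro}

A distribution that leans to the right is expected to have its mean above its median, and also to have a positive third central moment. Neither property implies the other. Kovchegov \cite{K} observed that both are comparisons within a single family of centers, the Fr\'echet $p$-means, and proposed to call a distribution truly positively skewed when the whole family moves to the right as $p$ grows. His main result \cite[Thm.~1]{K} derives this property from a stochastic comparison of the two tails. The purpose of this note is to give a simpler proof of that result.

As in \cite{K}, the random variable $X$ has a density $f$ whose support is an interval $(L,R)$, possibly unbounded. We set $f=0$ outside $(L,R)$. The admissible exponents form the interval
$$\mathcal D=\big\{q\ge1:\ E[|X|^{q-1}]<\infty\big\}.$$
Write $\psi_q(y)=\sgn(y)|y|^{q-1}$, with $\psi_q(0)=0$. For $q\in\mathcal D$ and $a\in\mathbb R$, let
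\begin{equation}\label{eq:G}
G_q(a)=E[\psi_q(X-a)]=\int_0^\infty x^{q-1}\big(f(a+x)-f(a-x)\big)\,dx.
\end{equation}
Since $\psi_q$ is nondecreasing, $G_q$ is nonincreasing. It is strictly decreasing if $q>1$, while $G_1(a)=1-2P(X\le a)$.

\begin{Def}[\cite{K}]\label{def:mean}
For $q\in\mathcal D$, the {\bf $q$-mean} $\nu_q$ is the unique zero of $G_q$. We call $X$ {\bf truly positively skewed} if $\mathcal D$ has nonempty interior and $q\mapsto\nu_q$ is strictly increasing on $\mathcal D$.
\end{Def}

\noindent
Thus $\nu_1$ is the median. When the relevant moments exist, $\nu_2$ is the mean, and $\nu_4>\nu_2$ says that the third central moment $G_4(\nu_2)$ is positive.

The proof in \cite{K} computes $d\nu_p/dp$ by differentiating the identity $G_p(\nu_p)=0$ under the integral sign, and then compares two logarithmic moments. It presupposes that $\nu_p$ is differentiable, a point taken up later by Kovchegov, Negr\'on, Pertel and Wang \cite[Prop.~2.2]{KNPW} by means of the implicit function theorem. We avoid these steps by holding the center fixed. To learn on which side of $\nu_p$ the point $\nu_q$ lies, it is enough to know the sign of $G_q(\nu_p)$. The first example of \cite{K} illustrates the idea.

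\begin{ex}[Exponential distribution]\label{ex:exp}
Let $f(x)=e^{-x}$ for $x>0$, let $1\le p<q$, and put $a=\nu_p>0$. Since $G_p(a)=0$,
$$G_q(a)=\int_0^\infty x^{p-1}\big(x^{q-p}-a^{q-p}\big)\big(f(a+x)-f(a-x)\big)\,dx.$$
Both factors in parentheses are negative for $x<a$ and positive for $x>a$. Hence $G_q(\nu_p)>0$, that is, $\nu_q>\nu_p$.
\end{ex}

Sect.~\ref{sec:main} contains the theorem and its complete proof. The two sections after it are complements on which that proof does not depend. Sect.~\ref{sec:local} discusses the slope of $\nu_p$, and Sect.~\ref{sec:small} treats exponents below $1$ for log-concave densities. Precursors are discussed in Sect.~\ref{sec:dis}.

\section{True positive skewness via a sign comparison}\label{sec:main}

For $p\in\mathcal D$, the equation $G_p(\nu_p)=0$ says that the two integrals $\int_0^\infty x^{p-1}f(\nu_p\pm x)\,dx$ are equal. Their common value is $H_p=\frac12E[|X-\nu_p|^{p-1}]\in(0,\infty)$. So the weighted tails
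\begin{equation}\label{eq:tails}
f_p^{\pm}(x)=\frac1{H_p}\,x^{p-1}f(\nu_p\pm x),\qquad x>0,
\end{equation}
are probability densities. Let $F_p^\pm$ be their distribution functions. We say that $f_p^+$ {\it strictly stochastically dominates} $f_p^-$ if $F_p^+\le F_p^-$ and $F_p^+\not\equiv F_p^-$.

\begin{thm}\label{thm:main}
Let $p\in\mathcal D$, and suppose that $f_p^+$ strictly stochastically dominates $f_p^-$. Then, for every $q\in\mathcal D$,
\begin{equation}\label{eq:order}
\nu_q>\nu_p\ \text{ if }q>p,\qquad\qquad \nu_q<\nu_p\ \text{ if }q<p.
\end{equation}
Consequently, if $\mathcal D$ has nonempty interior and the dominance holds at each interior point, then $X$ is truly positively skewed.
\end{thm}

\begin{proof}
Let $W$ be uniform on $(0,1)$, and put
$$U=\inf\{x:F_p^+(x)\ge W\},\qquad V=\inf\{x:F_p^-(x)\ge W\}.$$
These positive random variables have densities $f_p^+$ and $f_p^-$. We have $U\ge V$ because $F_p^+\le F_p^-$, and $P(U>V)>0$ because their laws differ. Splitting $x^{q-1}=x^{q-p}x^{p-1}$ in \eqref{eq:G} gives
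\begin{equation}\label{eq:key}
G_q(\nu_p)=H_p\,E\big[U^{q-p}-V^{q-p}\big],
\end{equation}
where both powers are integrable since $q\in\mathcal D$.

If $q>p$, then $x^{q-p}$ is strictly increasing, so \eqref{eq:key} gives $G_q(\nu_p)>0=G_q(\nu_q)$. As $G_q$ is nonincreasing, $\nu_p<\nu_q$. If $q<p$, then $x^{q-p}$ is strictly decreasing and these inequalities are reversed. This proves \eqref{eq:order}.

Finally, if $q<s$ are in $\mathcal D$, then $p=(q+s)/2$ is an interior point, and dominance at $p$ gives $\nu_q<\nu_p<\nu_s$.
\end{proof}

\begin{Rem}
Theorem~1 of \cite{K} makes the same dominance assumption at an interior point $p$ and concludes that $\nu_p$ is increasing at $p$, which is \eqref{eq:order} for $q$ close to $p$. Here $q$ ranges over all of $\mathcal D$, and either exponent may be an endpoint. In particular, no continuity argument is needed to reach the median $\nu_1$.
\end{Rem}

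\section{Local behavior and an example with zero slope}\label{sec:local}

One could also understand ``increasing at $p$'' to mean increasing throughout a neighborhood of $p$, or having a positive derivative at $p$, which is how the proof in \cite{K} ends. For completeness we settle both readings. The first always holds. The second holds exactly when the denominator in the formula for $d\nu_p/dp$ in \cite[Eq.~(10)]{K} is finite.

\begin{prop}\label{prop:local}
Let $p$ be an interior point of $\mathcal D$ at which $f_p^+$ strictly stochastically dominates $f_p^-$. Then $q\mapsto\nu_q$ is strictly increasing on a neighborhood of $p$ and is differentiable at $p$. The derivative is positive if $M_p=E[|X-\nu_p|^{p-2}]$ is finite, and is zero otherwise.
\end{prop}

\begin{proof}
Choose $\delta>0$ with $p\pm2\delta\in\mathcal D$. For $|r-p|<\delta$, the function $\partial_r\psi_r(y)=\psi_r(y)\log|y|$, taken to be $0$ at $y=0$, is jointly continuous and is bounded in absolute value by $C(1+|y|^{p+2\delta-1})$. By dominated convergence, $K(r,a)=\partial_rG_r(a)$ exists and is jointly continuous for these $r$. With $U,V$ as above,
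$$K(p,\nu_p)=H_p\,E[\log U-\log V]>0.$$
For each $\varepsilon>0$, the inequalities $G_q(\nu_p-\varepsilon)>0>G_q(\nu_p+\varepsilon)$ hold at $q=p$, and hence for $q$ near $p$. Thus $\nu_q\to\nu_p$ as $q\to p$. For $q$ and $s$ close enough to $p$, the integrand in
\begin{equation}\label{eq:K}
G_s(\nu_q)=\int_q^sK(r,\nu_q)\,dr
\end{equation}
is therefore positive, and $q<s$ implies $\nu_q<\nu_s$.

Now let $q\to p$ with $q\neq p$, and put $h=\nu_q-\nu_p\ne0$ and $Y=X-\nu_p$. Taking $s=p$ in \eqref{eq:K} shows that $-G_p(\nu_q)/(q-p)\to K(p,\nu_p)$. On the other hand,
$$-\frac{G_p(\nu_q)}h=E\left[\frac{\psi_p(Y)-\psi_p(Y-h)}h\right].$$
The quotient inside the expectation is nonnegative and tends almost surely to $(p-1)|Y|^{p-2}$. If $p\ge2$ and $|h|\le1$, it is at most $(p-1)(|Y|+1)^{p-2}$ by the mean value theorem. If $p<2$, it equals $|Y|^{p-2}g(h/Y)$, where $g(t)=(1-\psi_p(1-t))/t$. This function is bounded, since it is continuous for $t\ne0$ and has finite limits at $0$ and $\pm\infty$. So the expectation tends to $(p-1)M_p$, by dominated convergence if $M_p<\infty$ and by Fatou's lemma if $M_p=\infty$. Dividing the two limits, with $1/\infty=0$, gives
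\[
\lim_{q\to p}\frac{\nu_q-\nu_p}{q-p}=\frac{K(p,\nu_p)}{(p-1)M_p}.\qedhere
\]
\end{proof}

The moment $M_p$ is finite if $p\ge2$ or if $f$ is bounded near $\nu_p$. The hypotheses of \cite[Thm.~1]{K} alone do not make it finite.

\begin{ex}[An unbounded density]\label{ex:flat}
Let $c=1/(4+2\sqrt2)$, and define a density on $(-1,2)$ by
$$f(x)=2c\,|x|^{-1/2}\ \text{ for }-1<x<0,\qquad f(x)=c\,x^{-1/2}\ \text{ for }0<x<2.$$
Then $G_q(0)=c\,(2^{q-1/2}-2)/(q-\frac12)$, so $\nu_{3/2}=0$. The densities $f_{3/2}^+$ and $f_{3/2}^-$ are uniform on $(0,2)$ and $(0,1)$ respectively. Hence Thm.~\ref{thm:main} applies at $p=3/2$. However, $M_{3/2}=E[|X|^{-1/2}]=\infty$, so $d\nu_p/dp=0$ at this point.
\end{ex}

\noindent
In this example $\partial_aG_{3/2}(0)=-\infty$, whereas the arguments in \cite{K} and \cite[Prop.~2.2]{KNPW} treat this partial derivative as finite. The theorem remains true in such cases, but it cannot be obtained there from positivity of the derivative. The proof in Sect.~\ref{sec:main} covers them with no extra work.

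\section{Exponents below one}\label{sec:small}

For $q\in(0,1)$ the function $\psi_q$ is no longer monotone. Lemma~3 of \cite{K} handles this range for differentiable log-concave densities, using a second formula for $d\nu_p/dp$. The sign comparison needs only one change, and it does not require $f$ to be differentiable.

Suppose that $f$ is positive and log-concave on $(L,R)$. Then $f$ is continuous there, so the integral in \eqref{eq:G} also converges absolutely for $q\in(0,1)$ and $a\in(L,R)$. Given a zero $\nu_p\in(L,R)$ of $G_p$, we define $f_p^\pm$ by \eqref{eq:tails} as before.

\begin{prop}\label{prop:small}
Let $f$ be positive and log-concave on $(L,R)$. Let $p\ne q$ belong to $(0,1)\cup\mathcal D$, and let $\nu_p,\nu_q\in(L,R)$ be zeros of $G_p$ and $G_q$ respectively. If $f_p^+$ strictly stochastically dominates $f_p^-$, then \eqref{eq:order} holds.
\end{prop}

\begin{proof}
Identity \eqref{eq:key} is unchanged, so $G_q(\nu_p)$ has the sign of $q-p$. For each $x>0$, log-concavity makes $f(a+x)/f(a)$ nonincreasing and $f(a-x)/f(a)$ nondecreasing in $a\in(L,R)$. By \eqref{eq:G}, the function $G_q(a)/f(a)$ is therefore nonincreasing. It vanishes at $\nu_q$ and has the sign of $q-p$ at $\nu_p$, which gives \eqref{eq:order}.
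\end{proof}

\section{Discussion}\label{sec:dis}

The proof of Thm.~\ref{thm:main} shares one ingredient with the proof in \cite{K}: strict stochastic dominance gives a strict inequality between expectations of a strictly monotone function. This is quoted there as Lemma~1. Here it is obtained within the proof from the standard quantile coupling, for which see \cite{Lindvall}. The difference lies in the choice of function. The logarithm, used in \cite{K}, describes an infinitesimal change of the exponent. One then needs regularity of $\nu_p$, differentiation under the integral in two variables, and a passage from local to global monotonicity. The power $x^{q-p}$ compares two exponents directly, and all three steps disappear.

The ideas involved have precursors. The case $p=1$, $q=2$ of \eqref{eq:order} is, in strict form, the median--mean inequality of van Zwet \cite{Zwet}, whose condition was interpreted as stochastic dominance by Dharmadhikari and Joag-dev \cite{DJ}. The single-crossing device in Example~\ref{ex:exp} is classical. For related results on the signs of odd moments about the mean, see MacGillivray \cite{MacG}, the correction by Sato \cite{Sato}, and Alsmeyer \cite{Alsmeyer}. Comparing two roots by evaluating one defining function at the root of the other is standard for deviation means and $\psi$-estimators; see Barczy and P\'ales \cite[Lemma~1.3 and Thm.~3.1]{BP} and their references. The weighted tails \eqref{eq:tails} and the criterion itself are due to Kovchegov \cite{K}.

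What this note adds is the observation that identity \eqref{eq:key} proves the criterion outright, and in the global form \eqref{eq:order}. We are not aware of an earlier proof of the criterion along these lines.

\end{document}
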